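# The Landscape Breakdown Point of Robust Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust phase retrieval seeks a signal $x_\star\in\mathbb R^p$ from $n$ quadratic measurements, a proportion $p_{\rm fail}$ of which carry arbitrary values. For Gaussian sensing vectors, Zheng and Xue showed that the local minima of a smoothed $\ell_1$-loss lie near $\pm x_\star$ when $p_{\rm fail}$ is sufficiently small. We determine the largest $p_{\rm fail}$ at which some loss has exactly $\pm x_\star$ as its local minima. Over a broad class of penalized losses, which may be nonconvex, nonsmooth and tuned to $\|x_\star\|$, the threshold is
$$\epsilon_\star=\frac1{1+\sqrt{\pi e/2}}=0.3261\ldots$$
(1) Below $\epsilon_\star$, it suffices to replace the measurements smaller than $\|x_\star\|^2$ by zero and to minimize the $\ell_1$-loss with a small capped ridge penalty. With $n=O(p)$ measurements, the only stationary points are $\pm x_\star$ and a nondegenerate saddle at the origin. (2) Above $\epsilon_\star$, every objective in the class can be made to lose $x_\star$ as a local minimum or to acquire a local minimum orthogonal to it.

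## 1 Introduction

Phase retrieval asks for a vector $x_\star\in\mathbb R^p$, up to sign, given the intensities $(a_i^\top x_\star)^2$, $i\in[n]$. It arises in crystallography, optics and astronomy. For noiseless Gaussian measurements, the least-squares objective has no spurious local minima [5], and specially designed losses achieve this with $n=O(p)$ [6, 7]. Related guarantees hold for the nonsmooth amplitude loss after overparametrization [8].

When some measurements fail, the observations are modeled as
$$b_i=\begin{cases}(a_i^\top x_\star)^2+\tau_i,& i\in\mathbb I_1,\\ \xi_i,& i\in\mathbb I_2,\end{cases}\tag{1}$$
where $|\tau_i|\le\gamma$, the $\xi_i\ge0$ are arbitrary, and $p_{\rm fail}=|\mathbb I_2|/n$. For $\gamma=0$, Duchi and Ruan [2] recover the signal exactly by minimizing $\frac1n\sum_i|(a_i^\top x)^2-b_i|$ from a spectral initialization. The population version of this objective has a sphere of stationary points orthogonal to $x_\star$ [3]. Wang, Díaz and Jiang [4] recently proved that, even without outliers, the empirical objective has spurious local minima near that sphere with probability bounded away from zero.

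Zheng and Xue [1] smooth the absolute value at a bandwidth $\delta$. For $n\gtrsim p\log p$ and sufficiently small $p_{\rm fail}$, they place all local minima within $O(\max\{\sqrt{\delta\gamma},\delta p_{\rm fail}\})$ of $\pm x_\star$. Their tolerance for $p_{\rm fail}$ is not explicit, and the smoothing bias has to be removed by a second optimization stage. Sharp outlier thresholds are known for the *global* minimizers of two $\ell_1$ objectives when the adversary also selects $\mathbb I_2$ [9], but those results do not address local minima.

It is thus natural to ask whether one objective can combine exact recovery with a benign landscape, and up to what corruption level. We answer both questions.

Firstly, we construct a nonsmooth objective whose stationary points are exactly $0$ and $\pm x_\star$ whenever $\gamma=0$ and $p_{\rm fail}<\epsilon_\star$. Compared with [1], the bias due to outliers disappears, the sample size is linear in $p$, and the error under bounded noise is $O(\gamma)$. The subgradient method converges to the signal from almost every initial point. The construction keeps the kinks of the $\ell_1$-loss and removes the sphere of saddles at which they do harm.

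Secondly, we prove that no loss in a broad class tolerates more than $\epsilon_\star$. The signal remains identifiable up to $p_{\rm fail}=1/2$, so the gap is the cost of requiring a benign landscape.

Thirdly, the lower bound shows that discarding the small measurements is essential. For the usual losses of the residual, the threshold is zero. For any optimal loss, the slope at the origin must be a two-valued function of $b_i$ that jumps at $\|x_\star\|^2$.

Two ingredients have precedents. The Hessian of our objective at the origin is a spectral initialization matrix that selects large measurements, as in [10, 11]. The observation that kinks can turn a population saddle into a local minimum is from [4], and our lower bound plants such kinks deliberately.

Section 2 describes the class of objectives and states the main result. Sections 3 and 4 study the landscape below and above the threshold, and Section 5 concludes. The remaining proofs are in the appendices.

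## 2 Methodology

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Delta(x)=\min\{\|x-x_\star\|,\|x+x_\star\|\}$. The matrix $A$ has rows $a_i^\top$. The variables $y,w$ are independent $N(0,1)$, and $\mathbb E[X;S]=\mathbb E[X\mathbf 1_S]$. Positive constants $c,C$ may change from line to line.

### 2.1 A General Framework

We use the Gaussian model of [1].

**Assumption 1.** The vectors $a_i\sim N(0,I_p)$ are independent, $p\ge3$, and (1) holds for a fixed partition $[n]=\mathbb I_1\cup\mathbb I_2$. The values $\tau_i$ and $\xi_i$ may depend on $x_\star$ and on all the sensing vectors.

We consider objectives of the form
$$F(x)=\frac1n\sum_{i=1}^n\ell\big((a_i^\top x)^2,b_i\big)+R(\|x\|^2).\tag{2}$$
The pair $(\ell,R)$ does not depend on $n$ or $p$. It may be tuned to the signal norm, as is the bandwidth in [1]. We therefore take $\|x_\star\|=1$ unless stated otherwise.

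**Assumption 2.** The loss $\ell:[0,\infty)^2\to[0,\infty)$ is Borel, $R\in C^1[0,\infty)$, and the following hold.

(a) Each $\ell(\cdot,b)$ is locally Lipschitz and has one-sided derivatives $\ell'_\pm(s,b)$ at every $s>0$. For some $L$, we have $\ell(0,b)+|\ell'_\pm(s,b)|\le L(1+s+b)^L$.

(b) Both $\ell'_\pm(s,b)$ tend to a limit $h(b)$ as $s\downarrow0$, and $h+R'(0)$ is not identically zero.

(c) $\liminf_{s\to\infty}\ell(s,b)\ge\ell(0,b)$ for every $b$, and $\liminf_{s\to\infty}R(s)\ge R(0)$.

This class contains least squares, the $\ell_1$-loss, all the smoothed losses of [1], and bounded losses such as Tukey's biweight and the capped $\ell_1$-loss. The loss need not be a function of the residual.

The origin is always stationary, with
$$F(x)=F(0)+x^\top Hx+o(\|x\|^2),\qquad H=\frac1n\sum_ih(b_i)a_ia_i^\top+R'(0)I_p.\tag{3}$$
If $h+R'(0)\equiv0$, then $H\to0$ as $n/p\to\infty$ whatever the $b_i$ are. So the last requirement in (b) excludes only objectives whose curvature at this stationary point vanishes in the limit.

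**Definition.** Let $\gamma=0$. The pair $(\ell,R)$ *tolerates* $\epsilon$ if, for every $p\ge3$ and every choice of corruptions with $|\mathbb I_2|=\lfloor\epsilon n\rfloor$, the set of local minima of $F$ equals $\{x_\star,-x_\star\}$ with probability tending to one as $n\to\infty$. Its *landscape breakdown point* $\mathrm{BP}(\ell,R)$ is the supremum of the tolerated $\epsilon$, with $\sup\emptyset=0$.

### 2.2 The Thresholded Objective Function

Define
$$\kappa=\sqrt{\frac2{\pi e}}=0.48394\ldots,\qquad \beta=P(|y|\le1)=0.68268\ldots,\qquad m_0=1+\kappa-2\beta=0.11856\ldots$$
Integration by parts gives $\mathbb E[y^2;|y|\le1]=\beta-\kappa$, so $\kappa=\mathbb E(1-y^2)_+$. Put
$$\epsilon_\star=\frac\kappa{1+\kappa}=0.3261\ldots,\qquad \epsilon_0=1-\frac1{2\beta}=0.2676\ldots$$
Our loss and penalty are
$$\ell_\star(s,b)=\big|s-b\,\mathbf 1[b>1]\big|,\qquad R_\star(s)=(1-\epsilon_\star)\int_0^s m(t)\,dt,$$
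where $m(t)=m_0\min\{1,(9-16t)_+\}$. Thus about 68% of the clean measurements are replaced by zero. The penalty is about $0.08\|x\|^2$ for $\|x\|^2\le1/2$, and is constant for $\|x\|\ge3/4$.

### 2.3 Overview of the Main Result

**Theorem 1.** *Every pair satisfying Assumption 2 has $\mathrm{BP}(\ell,R)\le\epsilon_\star$. Moreover,*
$$\mathrm{BP}(\ell_\star,R_\star)=\epsilon_\star,\qquad \mathrm{BP}(\ell_\star,0)=\epsilon_0 .$$

Both directions already hold when $n$ is a sufficiently large constant multiple of $p$; see Theorems 3 and 5.

## 3 Landscape Analysis Below the Threshold

### 3.1 Notations

We test every subgradient against a single vector field. Let $\varphi(t)=t^2$ for $|t|\le1/2$ and $\varphi(t)=|t|-1/4$ otherwise. Set
$$V(x)=\tfrac12\|x\|^2-\|x_\star\|^2\,\varphi\big(x^\top x_\star/\|x_\star\|^2\big),\qquad v(x)=\nabla V(x).$$
In the slab $|x^\top x_\star|\le\|x_\star\|^2/2$, the vector $v(x)$ is the reflection of $x$ across $x_\star^\perp$. Outside the slab it is $x$ minus the nearer of $\pm x_\star$. Hence $v$ is 1-Lipschitz and
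$$\|v(x)\|=\min\{\|x\|,\Delta(x)\}.$$

For $\|x_\star\|=1$ and $a\sim N(0,I_p)$, write
$$y=a^\top x_\star,\qquad z=a^\top x,\qquad u=a^\top v(x),\qquad \sigma=1-2\cdot\mathbf 1\big[|y|>1,\ |z|<|y|\big].$$
Apart from ties, $\sigma$ is the sign of the thresholded residual of a clean measurement.

### 3.2 Population Landscape

A clean measurement contributes $2\sigma zu$ to the derivative along $v(x)$, and an outlier contributes at least $-2|zu|$. The following inequality compares the two.

**Theorem 2.** *Let $\|x_\star\|=1$. For every $x\in\mathbb R^p$,*
$$G(x):=m(\|x\|^2)\,x^\top v(x)+\mathbb E[\sigma zu]-\kappa\,\mathbb E|zu|\ \ge\ 0.\tag{4}$$

The proof is in Appendix A. It reduces (4) to one-dimensional integrals and treats four ranges of $x^\top x_\star$.

### 3.3 Empirical Landscape

For $\ell=\ell_\star$, the subdifferential $\partial F(x)$ consists of the vectors
$$g=\frac2n\sum_i\sigma_i\,(a_i^\top x)\,a_i+2R'(\|x\|^2)\,x.\tag{5}$$
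Here $\sigma_i$ is the sign of $(a_i^\top x)^2-b_i\mathbf 1[b_i>1]$, or any number in $[-1,1]$ if this residual is zero. A point is stationary if $0\in\partial F(x)$.

**Theorem 3.** *Let Assumption 1 hold and $\ell=\ell_\star$. Take either $R=R_\star$ and $\eta=\epsilon_\star-p_{\rm fail}$, or $R=0$ and $\eta=\epsilon_0-p_{\rm fail}$. Suppose that $\eta>0$ and*
$$n\ge Cp\,\eta^{-2}\log^2(1/\eta).$$
*With probability at least $1-C\exp(-cn\eta^2/\log^2(1/\eta))$, the following hold simultaneously for all $x_\star$ with $|\|x_\star\|-1|\le c\eta$, all noise with $\gamma\le c\eta$, and all corruptions.*

*(a) If $\Delta(x)>C\gamma/\eta$, then every $g\in\partial F(x)$ satisfies*
$$g^\top v(x)\ge\eta\,\|x\|\,\|v(x)\|.\tag{6}$$

*(b) Near the origin $F$ is quadratic. Its Hessian there has one eigenvalue at most $-\eta$ and $p-1$ eigenvalues at least $\eta$.*

*(c) Every nonzero stationary point satisfies $\Delta(x)\le C\gamma/\eta$. If $\gamma=0$, the stationary points are exactly $0,x_\star,-x_\star$, and the local minima are exactly $\pm x_\star$.*

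*The constants $c,C$ are absolute.*

Inequality (4) involves only first derivatives. It therefore transfers to the sample through the next lemma, with no need for Hessian concentration or smoothing. Both proofs are in Appendix B.

**Lemma 1.** *Fix $I\subseteq[n]$ and $\zeta\in(0,1/10)$, and let $n\ge Cp/\zeta^2$. With probability at least $1-Ce^{-c\zeta^2n}$,*
$$\Big|\frac1n\sum_{i\in I}\big(f(a_i)-\mathbb Ef(a)\big)\Big|\le C\zeta\log(1/\zeta)$$
*for all functions $f(a)=|a^\top x|\,|a^\top v|\,\mathbf 1_S(a)$, where $x,v$ are unit vectors and $S$ is a Boolean combination of at most ten affine halfspaces.*

### 3.4 Algorithm and Choice of Scale

By (6), $V$ is a Lyapunov function for the subgradient method.

**Theorem 4.** *In the setting of Theorem 3 with $\gamma=0$, the following holds with the same probability bound. Let $x_{k+1}=x_k-\alpha_kg_k$, where $g_k$ is (5) at $x_k$ with $\operatorname{sign}(0)=0$. Suppose that $0<\alpha_k\le c$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then, for Lebesgue-almost every $x_0$, the iterates converge to $x_\star$ or $-x_\star$.*

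**Remark.** Suppose that $\gamma=0$ and $\|x_\star\|$ is unknown. Since $p_{\rm fail}<1/3$, the median of the $b_i$ lies between the quartiles of the clean measurements. With high probability it is therefore in $[0.09,1.5]\,\|x_\star\|^2$. A geometric grid of $O(1/\eta)$ rescalings of the data then contains one to which Theorem 3 applies. The grid may depend on the data, because that theorem is uniform in $x_\star$.

A successful run can be recognized from its limit. A vector that fits $2n/3$ of the original equations fits at least $2p-1$ clean ones. Then $p$ of the $a_i$ are orthogonal to $x-x_\star$, or $p$ are orthogonal to $x+x_\star$, which forces $x=\pm x_\star$.

## 4 Empirical Landscape Above the Threshold

### 4.1 A Necessary Condition for Every Loss

Given $\epsilon\in(0,1)$ and $b\ge0$, define
$$D_\perp(b)=(1-\epsilon)\,\mathbb Eh(y^2)+\epsilon h(b)+R'(0),$$
$$D_\parallel(b)=(1-\epsilon)\,\mathbb E[y^2h(y^2)]+\epsilon h(b)+R'(0).$$
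These are the eigenvalues of $\mathbb EH$ across and along $x_\star$ when a proportion $\epsilon$ of the measurements are set to $b$. Consider the condition
$$D_\perp(b)\ \ge\ 0\ \ge\ D_\parallel(b)\qquad\text{for all }b\ge0.\tag{7}$$

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\gamma=0$ and $\|x_\star\|=1$, and suppose that (7) fails. There is $C=C(\ell,R,\epsilon)$ with the following property. Whenever $p_{\rm fail}\ge\epsilon$ and $n\ge Cp$, there are corruptions under which, with probability at least $1-C/n$, either $x_\star$ is not a local minimum of $F$, or $F$ has a local minimum in $x_\star^\perp$.*

Each corruption $\xi_i$ in the proof depends only on $a_i$, the signal and independent randomness. The threshold is thus the same for this weak adversary as for the adversary of Theorem 3, who sees all the data.

**Lemma 2.** *Under Assumption 2, condition (7) implies $\epsilon\le\epsilon_\star$. If it holds at $\epsilon=\epsilon_\star$, then $h=\sup h$ almost everywhere on $(0,1)$ and $h=\inf h$ almost everywhere on $(1,\infty)$.*

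*Proof.* By (7), $h$ is bounded. If $h$ were constant, then $D_\perp=D_\parallel=h+R'(0)$ would vanish, contrary to Assumption 2(b). So $\operatorname{osc}h=\sup h-\inf h$ is positive and finite. The inequality $\inf D_\perp\ge\sup D_\parallel$ and $\mathbb E(1-y^2)=0$ give
$$\epsilon\operatorname{osc}h\le(1-\epsilon)\,\mathbb E\big[(1-y^2)(h(y^2)-\inf h)\big]\le(1-\epsilon)\,\kappa\operatorname{osc}h .$$
This proves the bound. At $\epsilon=\epsilon_\star$ the second inequality is an equality, which forces the stated form of $h$. ∎

*Proof of Theorem 1.* Theorem 5 and Lemma 2 give $\mathrm{BP}\le\epsilon_\star$. For $(\ell_\star,0)$ and $b>1$, we have $D_\perp(b)=(1-\epsilon)(2\beta-1)-\epsilon$. This is negative when $\epsilon>\epsilon_0$, so $\mathrm{BP}(\ell_\star,0)\le\epsilon_0$. Theorem 3 gives the matching lower bounds. ∎

An optimal pair satisfies (7) for all $\epsilon\in(0,\epsilon_\star)$, and hence at $\epsilon_\star$. Its slope $h$ therefore has the two-valued form in Lemma 2.

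At the other extreme, suppose that $R=0$ and that $h\le0$ on $(0,\infty)$, with strict inequality somewhere. This covers all the losses named after Assumption 2. Then (7) fails for every $\epsilon>0$, so $\mathrm{BP}=0$.

### 4.2 Sketch of Proof

Exact recovery requires the loss to have convex kinks at exact fits. If $D_\perp(b)<0$, outliers equal to $b$ make the origin repelling within $x_\star^\perp$, which produces a sphere of population stationary points. The adversary then fits a few outliers exactly at one point near that sphere, and their kinks make it a local minimum. If instead only the second inequality in (7) fails, the adversary makes the origin a local minimum. Appendix C gives the complete proof of Theorem 5.

## 5 Conclusion

Exact recovery and a benign landscape are compatible in Gaussian phase retrieval up to the corruption level $1/(1+\sqrt{\pi e/2})$, and a thresholded $\ell_1$-loss attains this level with linearly many measurements. The matching lower bound concerns fixed objectives (2) under Assumption 2. It makes no claim about approximate recovery, losses that are flat or have infinite slope at the origin, or algorithms that do not minimize a single such objective.

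## Appendix A: Proof of Theorem 2

By symmetry, assume $x_\star=e_1$ and $x=x_1e_1+x_2e_2$ with $x_1,x_2\ge0$, so that $z=x_1y+x_2w$. We have $G(x_\star)=0$, and $G$ is continuous away from $\pm x_\star$ by dominated convergence. Hence we may assume $x_2>0$. Write $m=m(\|x\|^2)\in[0,m_0]$.

### A.1 One-Dimensional Integrals

Define
$$d\nu(t)=\frac{2\,dt}{\pi(1+t^2)^2},\qquad Q(t)=\Big(1+\frac{1+t^2}2\Big)e^{-(1+t^2)/2}.$$
Substituting $w=ty$ and integrating over $y$ gives, for $\nu$-integrable $\phi$,
$$\mathbb E[y^2\phi(w/y)]=\int\phi\,d\nu,\qquad \mathbb E[y^2\phi(w/y);|y|>1]=\int\phi\,Q\,d\nu.\tag{8}$$
The measure $\nu$ is a symmetric probability measure, and $Q\in(0,1)$ decreases in $|t|$. From (8),
$$\int t^2d\nu=1,\qquad\int Q\,d\nu=1-\beta+\kappa,\qquad\int t^2Q\,d\nu=1-\beta.\tag{9}$$
Direct integration gives, for $k\ge0$,
$$\int_0^\infty t\,d\nu=\frac1\pi,\qquad\int_k^\infty tQ\,d\nu=\frac{e^{-(1+k^2)/2}}{\pi(1+k^2)}.\tag{10}$$
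We also use Chebyshev's association inequality: two nonincreasing functions of a real random variable have nonnegative covariance.

### A.2 The Range $x_1\le1/2$

Here $zu=x_2^2w^2-x_1^2y^2$. Put
$$\Gamma(x)=2\,\mathbb E[zu;\ 1<|y|\le|z|].$$
On the event $|z|\ge|y|$ we have $|x_2w|\ge(1-x_1)|y|\ge x_1|y|$. So the integrand of $\Gamma$ is nonnegative.

Since $\sigma=1-2\cdot\mathbf 1[|y|>1]+2\cdot\mathbf 1[1<|y|\le|z|]$,
$$\mathbb E[\sigma zu]=(\kappa-m_0)x_2^2+(\kappa+m_0)x_1^2+\Gamma(x).$$
Also $\mathbb E|zu|=\|x\|^2-2\,\mathbb E\min\{x_2^2w^2,x_1^2y^2\}$. Therefore
$$G(x)=2\kappa\,\mathbb E\min\{x_2^2w^2,x_1^2y^2\}-(m_0-m)(x_2^2-x_1^2)+\Gamma(x).$$
If $\|x\|^2\le1/2$, then $m=m_0$ and $G(x)\ge0$.

Now let $\|x\|^2>1/2$, so that $x_2>x_1$. Since $\mathbb E\min\{w^2,y^2\}=1-2/\pi$,
$$G(x)\ge G_0(x):=2\kappa(1-2/\pi)x_1^2-m_0(x_2^2-x_1^2)+\Gamma(x).$$
Shrinking $x$ shrinks the event in $\Gamma$, so $G_0(\theta x)\le\theta^2G_0(x)$ for $0<\theta\le1$. It thus suffices to prove $G_0\ge0$ when $\|x\|^2=1/2$. On this circle, with $s=x_1^2$,
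$$G_0=\big(2\kappa(1-2/\pi)+2m_0\big)s-\frac{m_0}2+\Gamma\ \ge\ 0.58s-0.06+\Gamma.\tag{11}$$
This is positive for $s\ge1/8$.

For $s<1/8$, (8) gives
$$\Gamma=2\sum_\pm\int_{(1\pm x_1)/x_2}^\infty(x_2^2t^2-x_1^2)\,Q\,d\nu .$$
When $d\ge1\pm x_1$, we have $d^2-x_1^2\ge d\,(1\pm2x_1)/(1\pm x_1)$. Let $q_\pm=(3/2\pm2x_1)/x_2^2$. By (10) and the AM–GM inequality,
$$\begin{aligned}\Gamma&\ge\frac{2x_2}\pi\sum_\pm\frac{1\pm2x_1}{1\pm x_1}\,\frac{e^{-q_\pm/2}}{q_\pm}\ \ge\ \frac{4x_2^3}\pi\sqrt{\frac{1-4s}{(1-s)(9/4-4s)}}\;e^{-3/(4x_2^2)}\\ &\ge\frac{2\sqrt2\,e^{-3/2}}{3\pi}\,(1-2s)^{3/2}\,(1-4s)^{1/2}\,e^{-3s/(1-2s)} .\end{aligned}$$
The leading constant exceeds $0.066$. For $s\le1/8$, the three remaining factors are at least $1-3s$, $1-2.5s$ and $1-4s$. Hence $\Gamma\ge0.066(1-9.5s)$, and (11) yields $G_0\ge0.006-0.047s>0$.

### A.3 The Range $x_1\ge1/2$

Now $u=z-y$. With $t=w/y$, we have $zu=y^2f(\lambda)$, where
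$$\lambda=x_1+x_2t,\qquad f(\lambda)=\lambda(\lambda-1).$$
Since $x^\top v(x)=\mathbb E[zu]$, formula (8) gives
$$G=\int\Big[\big(1+m-2Q\,\mathbf 1[|\lambda|<1]\big)f-\kappa|f|\Big]d\nu.\tag{12}$$

Let $P_-=\int_{\lambda<0}f\,d\nu$ and $P_+=\int_{\lambda>1}f\,d\nu$. For $d\ge0$,
$$f(x_1+d)-f(x_1-d)=2(2x_1-1)d\ge0,\tag{13}$$
and $x_1-d<0$ implies $x_1+d>1$. Thus $P_+\ge P_-$.

Next consider, for $d\ge x_1$,
$$\frac{f(x_1-d)}{d^2}=1-\frac{2x_1-1}d-\frac{x_1(1-x_1)}{d^2}=\Big(1-\frac{x_1}d\Big)\Big(1-\frac{x_1-1}d\Big).$$
This function is nondecreasing, by the first expression if $x_1\le1$ and by the second if $x_1\ge1$. Extend it by zero to $0<d<x_1$ and put $d=x_2t$. Chebyshev's inequality under the probability measure $2t^2d\nu$ on $(0,\infty)$, together with (9), gives
$$\int_{\lambda<0}fQ\,d\nu\le(1-\beta)P_- .$$
Substituting in (12),
$$G\ge\int_{0<\lambda<1}|f|\,(2Q-1-m-\kappa)\,d\nu+(1+m-\kappa)(P_++P_-)-2(1-\beta)P_-.\tag{14}$$

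**Case 1: $1/2\le x_1\le3/4$.** The last two terms of (14) have a nonnegative sum, because $P_+\ge P_-$ and $\kappa<\beta$.

Let $f_-=\max\{-f,0\}$. We claim that $f_-(x_1+d)+f_-(x_1-d)$ is nonincreasing in $d\ge0$. For $d\le1-x_1$, it equals $2x_1(1-x_1)-2d^2$. For $d\ge1-x_1$, it equals $f_-(x_1-d)$ with $x_1-d\le2x_1-1\le1/2$, and $f_-$ is nondecreasing on $(-\infty,1/2]$. This proves the claim.

By Chebyshev's inequality in $|t|$ and (9), the integral in (14) is at least
$$\int f_-\,d\nu\cdot\int(2Q-1-m-\kappa)\,d\nu=(m_0-m)\int f_-\,d\nu\ \ge\ 0 .$$

**Case 2: $x_1\ge1$.** Here $m=0$, and (14) reads
$$G\ge(1-\kappa)\int|f|\,d\nu-2\int_{0<\lambda<1}|f|(1-Q)\,d\nu-2(1-\beta)P_- .$$
Use $|f|\ge f$ for $t>0$ and $|f|=2f_+-f$ for $t<0$. Then (13) and (10) give
$$\int|f|\,d\nu\ge\frac{2x_2}\pi+2P_- .$$
For $0<\lambda<1$ we have $t<0$ and $|f|\le x_1-\lambda=x_2|t|$. By (10),
$$2\int_{0<\lambda<1}|f|(1-Q)\,d\nu\le\frac{2x_2}\pi\,(1-e^{-1/2}).$$
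Since $\kappa<e^{-1/2}$ and $\kappa<\beta$, we conclude that $G\ge0$.

**Case 3: $3/4\le x_1\le1$.** Again $m=0$. Rewrite (12) as
$$G=\int(1+\kappa-2Q)f\,d\nu+2\int_{|\lambda|\ge1}Qf\,d\nu-2\kappa(P_++P_-).$$
By (9), the first integral equals $m_0x_1(1-x_1)+(2\kappa-m_0)x_2^2$. On $\{\lambda<0\}$ we have $0\le f\le x_2^2t^2$, so $P_-\le x_2^2/2$.

Put $k=(1-x_1)/x_2$. On $\{\lambda>1\}=\{t>k\}$ we have $f=x_2(t-k)+x_2^2(t-k)^2$. Since $Q-\kappa\ge-\kappa(1-Q)$,
$$2\int_k^\infty(t-k)^2(Q-\kappa)\,d\nu\ge-2\kappa\int_0^\infty t^2(1-Q)\,d\nu=-\kappa\beta .$$
Combining these facts,
$$G\ge\big(\kappa(1-\beta)-m_0\big)x_2^2+x_2\Big(\tfrac34m_0k+\Psi(k)\Big),\qquad\Psi(k)=2\int_k^\infty(t-k)(Q-\kappa)\,d\nu .$$
We have $\kappa(1-\beta)>0.15>m_0$. It remains to show that $\frac34m_0k+\Psi(k)\ge0$, where $\frac34m_0>0.088$.

For $k\ge1$, this follows from
$$\Psi(k)\ge-2\kappa\int_1^\infty(t-1)\,d\nu=-\kappa\Big(\frac2\pi-\frac12\Big)>-0.067 .$$

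For $k\in[0,1]$, formulas (9) and (10) give
$$\Psi(0)=\frac2\pi(e^{-1/2}-\kappa)>0.078,\qquad\Psi'(0)=-(1-\beta)>-0.318 .$$
As a function of $q=1+k^2$, $Q$ has derivative $-qe^{-q/2}/4\ge-1/(2e)$. Hence $Q(k)-\kappa\ge0.425-0.184k^2$, and
$$\Psi''(k)=\frac{4\,(Q(k)-\kappa)}{\pi(1+k^2)^2}\ge\frac{1-k^2/2}{2(1+k^2)^2}\ge\frac{1-k}2 .$$
The last step holds because
$$1-\frac{k^2}2-(1-k)(1+k^2)^2=k\Big[\Big(1-\frac52k+2k^2\Big)-k^3(1-k)\Big]\ge k\Big(\frac7{32}-\frac{27}{256}\Big)\ge0 .$$
Integrating twice,
$$\tfrac34m_0k+\Psi(k)\ge0.078-0.23k+\frac{k^2}4-\frac{k^3}{12}\ge\frac{(1-k)^3}{12}+\frac k{50}-0.006 .$$
On the right, the first term is at least $0.01$ when $k\le1/2$, and the second is at least $0.01$ when $k\ge1/2$. This completes the proof. ∎

## Appendix B: Proofs for the Empirical Landscape

We use the following standard facts.

* A $k\times p$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt p+t$ with probability at least $1-2e^{-ct^2}$ [13, Section 7.3].
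* For $k$ i.i.d. samples and a class of sets of VC dimension $d$, the expected largest deviation of an empirical frequency from its mean is at most $C\sqrt{d/k}$ [13, Section 8.3].
* Suppose that membership in a class of sets is given by a fixed Boolean formula in boundedly many polynomial inequalities, of bounded degree in $d$ real parameters. Then the class has VC dimension $O(d)$ [12].

### B.1 Proof of Lemma 1

By the third fact, the sets $\{f>t\}$, over all $f$ in the lemma and all $t\ge0$, form a class of VC dimension $O(p)$. The second fact and the bounded differences inequality show that, with probability at least $1-e^{-c\zeta^2n}$,
$$\sup_{f,t}\Big|\frac1n\sum_{i\in I}\big(\mathbf 1[f(a_i)>t]-P(f>t)\big)\Big|\le\zeta.\tag{15}$$

Choose $T=C\log(1/\zeta)$ so that $P(f>T)\le\zeta$ and $\mathbb E(f-T)_+\le\zeta$ for all $f$. Integrating (15) over $t\in[0,T]$ bounds the deviation of $\min\{f,T\}$ by $T\zeta$.

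By (15), at most $k=\lceil2\zeta n\rceil$ indices in $I$ have $f(a_i)>T$. Their contribution to the average is at most $n^{-1}\max_{|J|=k}\|A_J\|^2$, where $A_J$ consists of the rows indexed by $J$. Apply the first fact and a union bound over at most $(en/k)^k$ sets $J$. With probability at least $1-2e^{-\zeta n}$, this contribution is at most $C\zeta\log(1/\zeta)$. ∎

### B.2 Proof of Theorem 3

*Step 1: the population margin.* First let $\|x_\star\|=1$, write $v=v(x)$, and set
$$D(x)=R'(\|x\|^2)\,x^\top v+(1-p_{\rm fail})\,\mathbb E[\sigma zu]-p_{\rm fail}\,\mathbb E|zu| .$$
Since $|x^\top v|\le\mathbb E|zu|$, Theorem 2 implies
$$\mathbb E[\sigma zu]\ge(\kappa-m_0)\,\mathbb E|zu|=(2\beta-1)\,\mathbb E|zu|\ge0 .$$
For $R=0$, this gives $D\ge2\beta\eta\,\mathbb E|zu|$. For $R=R_\star$,
$$D=(1-\epsilon_\star)G+\eta\big(\mathbb E[\sigma zu]+\mathbb E|zu|\big)\ge\eta\,\mathbb E|zu| .$$
Standard normal variables $X,Y$ with correlation $\varrho$ satisfy $\mathbb E|XY|=\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)\ge\frac2\pi$. In both cases, therefore,
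$$D(x)\ge\frac2\pi\,\eta\,\|x\|\|v\|.\tag{16}$$

For general $\|x_\star\|$, define $y$ and $\sigma$ using $x_\star/\|x_\star\|$ and $x/\|x_\star\|$. The function $R'$ is Lipschitz with bounded support. So (16) still holds after subtracting $C\,|\|x_\star\|-1|\,\|x\|\|v\|$ from its right side.

*Step 2: comparing signs.* Let $\omega=\gamma+|\|x_\star\|-1|$ and
$$B=\{|y^2-1|\le C\omega\}\cup\{|a^\top(x-x_\star)|\le2\gamma\}\cup\{|a^\top(x+x_\star)|\le2\gamma\}.$$
Write $y_i,z_i,u_i$ for the values of $y,z,u$ at $a=a_i$. Take $i\in\mathbb I_1$ with $a_i\notin B$ and $z_i\ne0$. Then $b_i>1$ exactly when $|y_i|>1$. In that case $|a_i^\top x_\star|\ge1/2$, so $|z_i^2-(a_i^\top x_\star)^2|>\gamma$. It follows that $\sigma_i=\sigma(a_i)$ in (5). Hence every $g\in\partial F(x)$ satisfies
$$\frac12g^\top v\ge R'(\|x\|^2)\,x^\top v+\frac1n\sum_{i\in\mathbb I_1}\big(\sigma(a_i)z_iu_i-2|z_iu_i|\mathbf 1_B(a_i)\big)-\frac1n\sum_{i\in\mathbb I_2}|z_iu_i|.\tag{17}$$

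For a unit vector $e$, Cauchy–Schwarz gives $\mathbb E[\,|zu|\mid a^\top e=t\,]\le(1+t^2)\|x\|\|v\|$. Integrating over the slabs that form $B$,
$$\mathbb E[|zu|;B]\le C\big(\omega+\gamma/\Delta(x)\big)\|x\|\|v\| .$$

*Step 3: concentration.* Write $\sigma zu=|zu|\,\mathbf 1[\sigma zu>0]-|zu|\,\mathbf 1[\sigma zu<0]$. Every set appearing in (17) is then a Boolean combination of at most ten halfspaces. Apply Lemma 1 to $\mathbb I_1$ and $\mathbb I_2$ with $\zeta=c\eta/\log(1/\eta)$. On an event that depends only on $A$,
$$\frac12g^\top v\ge\Big(\frac2\pi\eta-C\omega-\frac{C\gamma}{\Delta(x)}-C\zeta\log\frac1\zeta\Big)\|x\|\|v\| .$$
For suitable absolute constants in the theorem, the bracket is at least $\eta/2$. This proves (a).

*Step 4: stationary points.* Each thresholded measurement is zero or exceeds one, so $F(x)=F(0)+x^\top Hx$ near the origin. After decreasing $c$, part (a) applies to all small $x$. For such $x$, we have $v(x)=-x$ along $x_\star$ and $v(x)=x$ on $x_\star^\perp$. Thus (6) and the Courant–Fischer theorem give (b).

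The first claim of (c) follows from (6), since $v$ vanishes only at $0$ and $\pm x_\star$. Finally, $F$ is coercive and so has a global minimizer, which is nonzero by (b). When $\gamma=0$, this minimizer must be $x_\star$ or $-x_\star$. As $F$ is even, both are global minimizers. ∎

### B.3 Proof of Theorem 4

Work on the event of Theorem 3 intersected with $\{\|A\|\le3\sqrt n\}$, so that $\|g_k\|\le C\|x_k\|$. Since $\gamma=0$ and $v(\pm x_\star)=0$, inequality (6) holds at every point. As $v$ is 1-Lipschitz,
$$V(x_{k+1})\le V(x_k)-\eta\,\alpha_k\|x_k\|\|v(x_k)\|+C\alpha_k^2\|x_k\|^2 .$$
We have $\|x\|^2\le4(V(x)+4)$ and $\sum\alpha_k^2<\infty$. Hence the iterates are bounded, $V(x_k)$ converges, and $\sum\alpha_k\|x_k\|\|v(x_k)\|<\infty$. Since $\sum\alpha_k=\infty$, a subsequence converges to one of $0,x_\star,-x_\star$.

If that limit is $\pm x_\star$, then $V(x_k)\to\min V$, so $\Delta(x_k)\to0$. The steps tend to zero, so the whole sequence converges.

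If that limit is $0$, then $V(x_k)\to0>\min V$, so $\Delta(x_k)$ is eventually bounded away from zero. Thus $\sum\alpha_k\|x_k\|^2<\infty$. The increments of $\|x_k\|^2$ are then summable, and $x_k\to0$. For large $k$, we have $x_{k+1}=(I_p-2\alpha_kH)x_k$. This map expands the eigendirection of $H$ with negative eigenvalue, so some $x_k$ lies in the hyperplane orthogonal to that direction.

It remains to pull back this null set, as in [14]. At every point, the $k$th update agrees with one of the $3^n$ maps obtained by fixing $(\sigma_i)\in\{-1,0,1\}^n$ in (5). For $\alpha_k\le c$, each of these is the identity plus a contraction and so has a Lipschitz inverse. Preimages of null sets are therefore null. A union over $k$ shows that the initial points leading to $0$ form a null set. ∎

## Appendix C: Proof of Theorem 5

Take $x_\star=e_1$, and let $y_i,w_i$ be the first two coordinates of $a_i$. In this appendix, constants may depend on $\ell$, $R$ and $\epsilon$.

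**Lemma 3.** *Let $\omega_i$ be a function of $(y_i,w_i,U_i)$, where the $U_i$ are independent of each other and of $A$. Fix $t,M>0$. There is $C=C(t,M)$ such that, for $n\ge Cp$, each of the following holds with probability at least $1-C/n$.*

*(a) If $\mathbb E\omega_i^4\le M$ for all $i$, then $\|\frac1n\sum_i(\omega_ia_i-\mathbb E[\omega_ia_i])\|\le t$.*

*(b) If $|\omega_i|\le M$ for all $i$ and $k\in\{1,2\}$, then $\frac1n\sum_i\omega_i|a_i^\top v|^k$ is within $t$ of its mean for all unit vectors $v$.*

*Proof.* For (a), Chebyshev's variance inequality controls the first two coordinates. Given the weights, the squared norm of the remaining coordinates is distributed as $n^{-2}(\sum_i\omega_i^2)\chi^2_{p-2}$. By the same inequality, with probability at least $1-C/n$, we have $\sum_i\omega_i^2\le(\sqrt M+1)n$ and $\chi^2_{p-2}\le t^2n/(2\sqrt M+2)$.

For (b), Bernstein's inequality bounds the probability of a deviation $t/2$ at a fixed $v$ by $2e^{-cn}$. When $\|A\|\le3\sqrt n$, the average and its mean are $C$-Lipschitz on the unit sphere. A union bound over a net of size $C^p$ completes the proof. ∎

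Let $\psi=(\ell'_++\ell'_-)/2$ and $j=(\ell'_+-\ell'_-)/2$. For each $b$, we have $j(s,b)=0$ for almost every $s$. At a point $x$ where all $z_i=a_i^\top x$ are nonzero,
$$F(x+v)-F(x)=2\bar g(x)^\top v+2J_x(v)+o(\|v\|),\tag{18}$$
where
$$\bar g(x)=\frac1n\sum_i\psi(z_i^2,b_i)\,z_ia_i+R'(\|x\|^2)\,x,\qquad J_x(v)=\frac1n\sum_ij(z_i^2,b_i)\,|z_i|\,|a_i^\top v| .$$

*Step 1: convex kinks are necessary.* Suppose that $j(s,s)\le0$ for almost every $s$. If every $\ell(\cdot,b)$ is constant, then $F$ is radial and the conclusion is immediate.

Otherwise choose $b$ such that $\psi(\cdot,b)\ne0$ on a set of positive measure, and set every $\xi_i=b$. Almost surely $J_{x_\star}\le0$. With probability at least $1-e^{-cn}$, some coefficient $\psi(y_i^2,b_i)y_i$ is nonzero. Conditionally on such $(y_i)$, the projection of $\bar g(x_\star)$ on $x_\star^\perp$ is a nondegenerate Gaussian vector. By (18), $-\bar g(x_\star)$ is then almost surely a descent direction, and $x_\star$ is not a local minimum.

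We may therefore assume that there are $j_0>0$ and a Borel set $\mathcal K\subset(0,\infty)$ of positive measure with
$$\sqrt s\,j(s,s)\ge j_0\qquad\text{for all }s\in\mathcal K .$$
In the remaining steps, each $i\in\mathbb I_2$ is independently declared *active* with probability $\epsilon/p_{\rm fail}$. Inactive indices receive the clean value $y_i^2$. The expected proportion of active indices in $[n]$ is exactly $\epsilon$.

*Step 2: the case $D_\perp(b)<0$ for some $b$.* For $\rho\ge0$, define
$$\Phi(\rho)=(1-\epsilon)\,\mathbb E\ell(\rho w^2,y^2)+\epsilon\,\mathbb E\ell(\rho w^2,b)+R(\rho).$$
By dominated convergence, $\Phi$ is continuous, and for $\rho>0$,
$$\Phi'(\rho)=(1-\epsilon)\,\mathbb E[w^2\psi(\rho w^2,y^2)]+\epsilon\,\mathbb E[w^2\psi(\rho w^2,b)]+R'(\rho).$$
As $\rho\downarrow0$, this tends to $D_\perp(b)<0$. Fatou's lemma and Assumption 2(c) give $\liminf_{\rho\to\infty}\Phi(\rho)\ge\Phi(0)$. Hence there are $0<\rho_1<\rho_2$ with $\Phi'(\rho_1)<0<\Phi'(\rho_2)$.

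Set
$$\Xi(\rho)=\epsilon\,\mathbb E\Big[w^2\big(\psi(\rho w^2,\rho w^2)-\psi(\rho w^2,b)\big);\ \rho w^2\in\mathcal K\Big].$$
The substitution $z=\sqrt\rho\,w$ moves $\rho$ into the Gaussian density, which shows that $\Phi'$ and $\Xi$ are continuous on $(0,\infty)$. For a small enough $\theta\in(0,1)$, the function $\Phi'+\theta\Xi$ therefore has a zero $\rho_0\in(\rho_1,\rho_2)$. Neither $\theta$ nor $\rho_0$ depends on $n$ or $p$.

Let $\bar x=\sqrt{\rho_0}\,e_2$ and $z_i=a_i^\top\bar x$. Each active index with $z_i^2\in\mathcal K$ is independently declared *planted* with probability $\theta$. Set $\xi_i=z_i^2$ for planted indices and $\xi_i=b$ for the other active indices. By symmetry, only the second coordinate of $\mathbb E\bar g(\bar x)$ can be nonzero, and
$$\mathbb E\bar g(\bar x)=\big(\Phi'(\rho_0)+\theta\,\Xi(\rho_0)\big)\bar x=0 .$$

Almost surely $j(z_i^2,b_i)=0$ at every unplanted index, since there $b_i\in\{y_i^2,b\}$, and $z_i$ has a density and is independent of $y_i$. The expected proportion of planted indices is $\epsilon\theta P(\rho_0w^2\in\mathcal K)>0$. By Lemma 3, there is $c_1>0$ such that, with probability at least $1-C/n$,
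$$J_{\bar x}(v)\ge\frac{j_0}n\sum_{i\text{ planted}}|a_i^\top v|\ge c_1\|v\|\quad\text{for all }v,\qquad\|\bar g(\bar x)\|\le c_1/2 .$$
By (18), $\bar x\in x_\star^\perp$ is a strict local minimum.

*Step 3: the remaining case.* Now $D_\perp\ge0$ everywhere, so $h$ is bounded below. Since (7) fails, $D_\parallel(b)>0$ for some $b$.

We may also assume that $D_\perp(b)>0$. If $h$ is constant, then $D_\perp=D_\parallel$. If $h$ is nonconstant and $D_\perp(b)=0$, then $b$ minimizes $h$, and moving to a point with a larger value of $h$ increases both $D_\perp$ and $D_\parallel$.

Set $\xi_i=b$ for all active indices. Let $H_M$ be the matrix in (3) with $h$ replaced by $\min\{h,M\}$, so that $H\succeq H_M$. The matrix $\mathbb EH_M$ is diagonal. As $M\to\infty$, its first entry tends to $D_\parallel(b)$ and the others tend to $D_\perp(b)$. Fix $M$ so that they are all positive. Lemma 3(b) with $k=2$ shows that $H_M\succ0$ with probability at least $1-C/n$. By (3), the origin, which lies in $x_\star^\perp$, is then a strict local minimum. ∎

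## References

[1] Z. Zheng and L. Xue. Smoothed robust phase retrieval. arXiv:2409.01570, 2024.

[2] J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Information and Inference*, 2019.

[3] D. Davis, D. Drusvyatskiy and C. Paquette. The nonsmooth landscape of phase retrieval. *IMA Journal of Numerical Analysis*, 2020.

[4] P. Wang, M. Díaz and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[5] J. Sun, Q. Qu and J. Wright. A geometric analysis of phase retrieval. *Foundations of Computational Mathematics*, 2018.

[6] Z. Li, J.-F. Cai and K. Wei. Toward the optimal construction of a loss function without spurious local minima for solving quadratic equations. *IEEE Transactions on Information Theory*, 2020.

[7] J.-F. Cai, M. Huang, D. Li and Y. Wang. Solving phase retrieval with random initial guess is nearly as good as by spectral initialization. *Applied and Computational Harmonic Analysis*, 2022.

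[8] A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045, 2025.

[9] G. Huang, S. Li and H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190, 2023.

[10] G. Wang, G. B. Giannakis and Y. C. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. *IEEE Transactions on Information Theory*, 2018.

[11] Y. M. Lu and G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference*, 2020.

[12] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *Conference on Learning Theory*, 2016.
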